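# Sharp Thresholds for Representation-Aware Wasserstein Confidence Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust optimization yields confidence regions whose shape is set by the transport cost. Wang, Si and Liu (2025) raise this cost along an $m$-dimensional representation subspace of $\mathbb R^d$. They prove that doing so improves the coverage of future population parameters, provided that the shift variance $\tau^2$ inside the subspace and the error in the subspace are both sufficiently small. We determine how large these quantities may be. Let $\sigma^2$ be the shift variance orthogonal to the subspace, and let $\phi$ be the largest principal angle between the working and true subspaces. We prove that limiting coverage is strictly increasing in the alignment strength, at every confidence level, whenever
$$\tau\le\sigma\qquad\text{and}\qquad\cos^2\phi\ge\frac{\min(m,d-m)}{d}.$$
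Neither threshold can be relaxed. In particular, an error of $45^\circ$ is always tolerated, and the tolerated angle tends to $90^\circ$ as $m/d\to0$. The proof rests on a comparison inequality for Bingham distributions built from two noncommuting projections. For least squares, we also extend the underlying profile limit theorem from fixed dimension to the sharp range $d=o(n^{2/3})$, and we give a corrected radius that is valid whenever the maximal leverage vanishes.

## 1 Introduction

A regression model fitted to one population is often used on another. Wasserstein distributionally robust optimization (WDRO) prepares for this by considering all distributions within a given transport cost of the sample. The parameters that are optimal for these distributions form a confidence region, and the cost determines the directions in which the region is wide.

The READ method of Wang, Si and Liu (2025), hereafter WSL, chooses the cost using an external representation of the covariates. An alignment parameter $\lambda$ makes transport along the representation expensive. After recalibration, the region contracts along the representation and expands elsewhere. The principal guarantee of WSL is that this deformation helps to cover the parameter of a future population.

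That guarantee is perturbative. Monotonicity in $\lambda$ is established only when the representation is known exactly and the parameter does not move within it at all. In a small neighborhood of this case, WSL compare the two endpoints $\lambda=0$ and $\lambda=\infty$. Representations estimated from other populations need not lie in such a neighborhood. Our aim is to find the full range in which alignment is guaranteed to help.

### 1.1 Related Works

**Representation-Aware WDRO.** WSL build on the single-source method of Wang et al. (2025) and are the closest prior work. Their Theorem 5.1 gives monotone coverage for $\tau=0$, and the endpoint comparison for $\tau^2$ below an explicit sufficient constant. Their Theorem 5.2 extends the endpoint comparison to $\sin\phi<K_1$ and $\tau^2<K_2$, where the constants come from a continuity argument. Their Theorem 4.1 gives the limit law of the profile function in fixed dimension, and they leave high-dimensional inference open. We know of no earlier sharp version of these results.

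**Wasserstein Profile Inference.** Robust Wasserstein profile inference (RWPI) is due to Blanchet, Kang and Murthy (2019). Its confidence regions were studied by Blanchet, Murthy and Si (2022). Lin et al. (2024) obtain Edgeworth expansions and Bartlett-type corrections in fixed dimension. Aolaritei, Shafiee and Dörfler (2022) analyze the estimation error of WDRO in high dimension. The exponent $2/3$ that we find for the profile function is familiar from likelihood ratio statistics (Portnoy 1988).

**Backward Error of Least Squares.** The smallest change of a design matrix that makes a given vector a least-squares solution was computed by Waldén, Karlson and Sun (1995). Karlson and Waldén (1997) proposed an approximation, whose accuracy was analyzed by Gratton, Jiránek and Titley-Peloquin (2012). The least-squares profile function is a rescaled square of this backward error. Our Proposition 3.1 adapts the known formula to couplings and infinite costs, and we do not claim the formula itself as new.

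**Gaussian Quadratic Forms.** The monotonicity proof of WSL compares likelihood ratios on either side of a crossing point. We use arguments of that classical type (Karlin 1968) when the subspace is correct. For an incorrect subspace, we work with the distribution of Bingham (1974). We use its connection with weighted chi-square densities, which was also exploited by Kume and Wood (2005).

### 1.2 Our Contributions

**Sharp Thresholds for Future Coverage.** Our main result is Theorem 4.1. It shows that Theorem 5.2 of WSL holds with
$$K_1=\sqrt{\max(m,d-m)/d},\qquad K_2=\sigma^2,$$
with equality allowed in both conditions. It also strengthens the conclusion from an endpoint comparison to strict monotonicity on $[0,\infty]$. These are the largest constants that are valid for every signal, even for the weaker conclusion.

**The Coverage Curve for a Correct Subspace.** For all $\tau$ and $\sigma$, Theorem 4.2 determines where coverage decreases and where it increases. It also identifies the best constant in Theorem 5.1(2) of WSL, which can be infinite. Theorem 4.3 treats arbitrary unequal alignment weights. All our coverage results apply to the plug-in ellipsoid and the exact profile region, as well as to the oracle ellipsoid analyzed by WSL.

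**Inference in Growing Dimension.** For least squares, Theorem 3.1 proves the generalized chi-square approximation when $d=o(n^{2/3})$, uniformly over the alignment parameters. It shows that the approximation can fail at $d\asymp n^{2/3}$, and it gives a correction that removes this restriction.

Section 2 recalls the method. Section 3 studies the profile function, and Section 4 states the coverage results. Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2 Representation-Aware Profile Inference

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_A^2=x^\top Ax$. Fix $\alpha\in(0,1)$ and let $Z\sim N(0,I_d)$. For a nonzero matrix $W\succeq0$, let $q(W)$ be the $(1-\alpha)$-quantile of $\|Z\|_W^2$. Let $q_k$ be the $(1-\alpha)$-quantile of $\chi^2_k$.

### 2.1 Transport Cost and Profile Function

Let $\hat\Theta=[\hat\theta_1,\dots,\hat\theta_m]\in\mathbb R^{d\times m}$ be a working representation. It is obtained from external data and treated as fixed. For $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ with $\lambda_j\in[0,\infty]$, the cost of displacing a covariate vector by $\Delta$ is
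$$c_\Lambda(\Delta)=\|\Delta\|^2+\sum_{j=1}^m\lambda_j(\hat\theta_j^\top\Delta)^2=\inf\{\|\zeta\|^2:\Psi^{1/2}\zeta=\Delta\}.\tag{2.1}$$
Here $\Psi=(I_d+\hat\Theta\Lambda\hat\Theta^\top)^{-1}$, interpreted as a limit when some weights are infinite. Its kernel is spanned by the $\hat\theta_j$ with $\lambda_j=\infty$.

We observe $y_i=x_i^\top\beta_*+\epsilon_i$ for $i\le n$, with centered noise of unit variance. Let $\mathbb P_n$ be the empirical law, let $\hat\Sigma=n^{-1}\sum_ix_ix_i^\top$, and let $\hat\beta$ be the least-squares estimator. The profile function is
$$R_n(\beta)=\inf\Big\{\mathbb E\,c_\Lambda(\Delta):(X,Y)\sim\mathbb P_n,\ \ \mathbb E\big[(X+\Delta)\{Y-\beta^\top(X+\Delta)\}\big]=0\Big\},$$
where the infimum is over joint laws of $(X,Y,\Delta)$.

### 2.2 Confidence Regions

With $\Sigma=\mathbb E[XX^\top]$ the population second-moment matrix and $\Gamma=\Psi+\|\beta_*\|_\Psi^2\Sigma$, the *oracle region* of WSL is
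$$\mathcal C=\hat\beta+n^{-1/2}\big\{u:\|\Sigma u\|^2_{\Gamma^{-1}}\le q(\Sigma^{1/2}\Gamma^{-1}\Sigma^{1/2})\big\}.$$
The *plug-in region* $\hat{\mathcal C}$ replaces $(\beta_*,\Sigma)$ by $(\hat\beta,\hat\Sigma)$. The *profile region* inverts the exact profile statistic, calibrating at each candidate parameter:
$$\Omega=\Big\{\beta:\|\beta\|_\Psi>0,\ \ nR_n(\beta)\le q\big(\hat\Sigma^{1/2}(\Psi+\|\beta\|_\Psi^2\hat\Sigma)^{-1}\hat\Sigma^{1/2}\big)\Big\}.$$
Standard RWPI corresponds to $\Lambda=0$.

## 3 Asymptotic Theory in Growing Dimension

### 3.1 An Exact Form of the Profile Function

For a given $\beta$, put
$$b=\|\beta\|_\Psi,\qquad\hat h=\hat\Sigma(\hat\beta-\beta),\qquad s^2=\frac1n\sum_i(y_i-x_i^\top\beta)^2.$$
Let $s_0^2$ be the value of $s^2$ at $\hat\beta$, so that $s^2=s_0^2+\hat h^\top\hat\Sigma^{-1}\hat h$. For $v\ge0$, define
$$T_n(v)=n\,\hat h^\top(b^2\hat\Sigma+v\Psi)^{-1}\hat h.$$

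**Proposition 3.1.** *Suppose that $\hat\Sigma\succ0$, $s_0^2>0$ and $b>0$. Then, for $0\le\delta\le s^2/b^2$,*
$$R_n(\beta)\le\delta\iff T_n(s^2-b^2\delta)\le n\delta.$$
*Moreover, $nR_n(\beta)=T_n(v)$, where $v=s^2-b^2R_n(\beta)\in[s_0^2,s^2]$.*

Thus the profile function differs from the quadratic approximation $T_n(1)$ only through the scalar $v$. No lower bound on $b$ is needed. This matters because $b$ tends to zero under strong and accurate alignment.

### 3.2 RWPI with a Diverging Number of Covariates

In this subsection $d$, $m$, $\hat\Theta$, $\Lambda$ and $\beta_*$ may depend arbitrarily on $n$.

**Assumption 3.1.** The design is deterministic, $\hat\Sigma\succ0$, and the maximal leverage $\omega_n=\max_ix_i^\top\hat\Sigma^{-1}x_i/n$ tends to zero. The $\epsilon_i$ are independent, with mean zero, variance one and uniformly bounded fourth moments.

The leverages sum to $d$, so this assumption implies $d=o(n)$. Fix $L<\infty$, write $\beta=\beta_*+n^{-1/2}u$, and let
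$$\mathcal U_n=\{u:\|u\|_{\hat\Sigma}^2\le Ld,\ b>0\}.$$
The Gaussian counterpart of $T_n(v)$ is
$$T(v)=(H-\hat\Sigma u)^\top(b^2\hat\Sigma+v\Psi)^{-1}(H-\hat\Sigma u),\qquad H\sim N(0,\hat\Sigma).$$
At $u=0$, $T(1)$ has the generalized chi-square law of Proposition 4.1 of WSL, evaluated at the observed design.

**Theorem 3.1.** *Under Assumption 3.1, the following statements hold.*

1. *Uniformly over $u\in\mathcal U_n$, we have $nR_n(\beta)=T_n(1)\{1+O_p(n^{-1/2}+d/n)\}$.*
2. *If $d=o(n^{2/3})$, then*
$$\sup_{u\in\mathcal U_n}\sup_{t}\big|\mathbb P\{nR_n(\beta)\le t\}-\mathbb P\{T(1)\le t\}\big|\to0.$$
3. *This range is sharp. Take Gaussian noise, $\hat\Sigma=I_d$, $\Lambda=0$ and $\|\beta_*\|=1$. If $d^{3/2}/n\to c\in(0,\infty)$, then, with $\Phi$ the standard normal distribution function,*
$$\mathbb P(\beta_*\in\Omega)\to\Phi\Big(\Phi^{-1}(1-\alpha)-\frac{c}{4\sqrt2}\Big)<1-\alpha.$$
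4. *Let $v_t=\{1+(\|u\|_{\hat\Sigma}^2-b^2t)/n\}_+$. With no further condition on $d$,*
$$\sup_{u\in\mathcal U_n}\sup_{t}\big|\mathbb P\{nR_n(\beta)\le t\}-\mathbb P\{T(v_t)\le t\}\big|\to0.$$

Part 4 gives a corrected radius. For $b=\|\beta\|_\Psi>0$, let $t_\alpha(\beta)$ be the smallest solution of
$$\mathbb P\Big[H^\top\{b^2\hat\Sigma+(1-b^2t/n)_+\Psi\}^{-1}H\le t\Big]=1-\alpha.$$
A solution exists because the left side is continuous in $t$, vanishes at $t=0$ and tends to one. If $\|\beta_*\|_\Psi>0$, the region $\{\beta:nR_n(\beta)\le t_\alpha(\beta)\}$ has limiting coverage $1-\alpha$ under Assumption 3.1 alone.

## 4 Coverage Under Future Distribution Shift

We now adopt the local random-coefficient model of WSL, with $1\le m<d$ fixed. Put
$$r=d-m,\qquad\ell=\min(m,r).$$
Let $\Theta\in\mathbb R^{d\times m}$ be the true representation. Both $\Theta$ and $\hat\Theta$ have full column rank. Let $P$ and $Q$ be the orthogonal projections onto $\operatorname{col}(\Theta)$ and $\operatorname{col}(\hat\Theta)$, and put $P_\perp=I_d-P$ and $Q_\perp=I_d-Q$. We assume that the largest principal angle $\phi$ between the two subspaces is less than $\pi/2$.

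The current and future parameters are
$$\beta_*=\Theta\kappa+n^{-1/2}g_*,\qquad\beta_e=\Theta\kappa+n^{-1/2}g_e,\qquad g_*,g_e\overset{\rm iid}\sim N(0,\tau^2P+\sigma^2P_\perp),$$
where $\kappa\ne0$, $\tau\ge0$ and $\sigma>0$. The pairs $(x_i,\epsilon_i)$ are i.i.d. from a fixed law and independent of $(g_*,g_e)$. They satisfy $\mathbb E[x_ix_i^\top]=I_d$, $\mathbb E[\epsilon_i\mid x_i]=0$ and $\mathbb E[\epsilon_i^2\mid x_i]=1$. Set
$$c_\parallel=1+2\tau^2,\qquad c_\perp=1+2\sigma^2,\qquad D\sim N(0,c_\parallel P+c_\perp P_\perp).$$

**Proposition 4.1.** *For every $\Lambda$, the probabilities that $\beta_e$ belongs to $\mathcal C$, $\hat{\mathcal C}$ and $\Omega$ have the common limit*
$$p_\alpha(\Lambda)=\mathbb P\{\|D\|_W^2\le q(W)\}.$$
*Here $W=b_0^2(\Psi+b_0^2I_d)^{-1}$ if $b_0=\|\Theta\kappa\|_\Psi$ is positive, and $W$ is the projection onto $\ker\Psi$ otherwise.*

When $\hat\Theta^\top\hat\Theta=I_m$ and $\Lambda=\lambda I_m$, we write $p_\alpha(\lambda)$.

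### 4.1 Generalization with an Estimated Representation

**Theorem 4.1.** *Fix $\alpha\in(0,1)$ and $\bar\phi\in(0,\pi/2)$. Call $(\kappa,\hat\Theta)$ admissible if $\kappa\neq0$, $\hat\Theta^\top\hat\Theta=I_m$ and $\phi\le\bar\phi$. For $\tau\ne\sigma$, the following statements are equivalent.*

- *(a) $\tau<\sigma$ and $\cos^2\bar\phi\ge\min(m,d-m)/d$.*
- *(b) For every admissible pair, $p_\alpha(\lambda)$ is strictly increasing on $[0,\infty]$.*
- *(c) For every admissible pair, $p_\alpha(\infty)>p_\alpha(0)$.*

*If they fail, some admissible pair has $p_\alpha(\lambda)<p_\alpha(0)$ for every $\lambda\in(0,\infty]$. For $\tau=\sigma$, statements (b) and (c) hold for every $\bar\phi$.*

The angle condition has a simple meaning when $m\le d/2$. The quantity $\cos^2\phi$ is the minimum of $\|Qx\|^2$ over unit vectors $x\in\operatorname{col}(\Theta)$. A uniformly random working subspace has $\mathbb E\|Qx\|^2=m/d$. Alignment therefore helps as soon as every true direction is captured at least as well as by an average random guess. For the dimensions $(d,m)=(20,4)$ and $(400,4)$ used in the data analysis of WSL, the critical angles are about $63^\circ$ and $84^\circ$.

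The main difficulty is that the covariance of $D$ does not commute with the matrix defining the region. We express the derivative of coverage as a difference of two Bingham means. One mean satisfies a Riccati equation, and we show that the other satisfies the corresponding strict inequality. The angle threshold arises as the condition for the coefficients of an explicit Laplace transform to be positive; see (B.4).

**Remark 4.1.** The sufficiency statement extends to heavy-tailed shifts. Suppose each population has its own random scales, with $\tau_e\le\sigma_e$ and $\sigma_e>0$. Conditionally on the scales, the proof applies with $c_\parallel=1+\tau_*^2+\tau_e^2$ and $c_\perp=1+\sigma_*^2+\sigma_e^2$. Averaging preserves strict monotonicity. This includes multivariate $t$ random effects.

### 4.2 Generalization with the Correct Representation

When the subspace is correct, the shape of the coverage curve can be described for all variances.

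**Theorem 4.2.** *Let $\hat\Theta=\Theta$ have orthonormal columns, and put*
$$\lambda_*=\frac{(1+\|\kappa\|^2)(\tau^2-\sigma^2)_+}{\sigma^2(1+2\tau^2)}.$$

1. *The function $p_\alpha$ is strictly decreasing on $[0,\lambda_*]$ and strictly increasing on $[\lambda_*,\infty]$. In particular, it is increasing on $[0,\infty]$ if and only if $\tau\le\sigma$.*
2. *There is $C_*\in(\sigma^2,\infty]$, depending only on $(d,m,\alpha,\sigma)$, such that $p_\alpha(\infty)>p_\alpha(0)$ if and only if $\tau^2<C_*$. We have $C_*=\infty$ exactly when*
$$\mathbb E\big[(q_d-c_\perp\chi_r^2)_+^{m/2}\big]\le q_m^{m/2}.\tag{4.1}$$
*Otherwise $C_*$ is the unique value of $\tau^2$ for which $\mathbb P(c_\parallel\chi_m^2\le q_m)=\mathbb P(c_\parallel\chi_m^2+c_\perp\chi_r^2\le q_d)$, where the chi-square variables are independent.*

Condition (4.1) holds for all sufficiently large $\sigma$. For example, take $d=4$, $m=2$, $\alpha=0.05$ and $\sigma^2=1/2$. The left side is $q_4-4(1-e^{-q_4/4})\approx5.86$, and the right side is $q_2\approx5.99$. Full alignment then beats standard RWPI for every $\tau$, whereas the explicit condition of WSL requires $\tau^2$ to be below about $0.37$.

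The tuning rule of WSL generally returns unequal weights, which their coverage theorems do not treat. The advantage over standard RWPI holds for these weights too.

**Theorem 4.3.** *Suppose that $\operatorname{col}(\hat\Theta)=\operatorname{col}(\Theta)$ and $\tau\le\sigma$. Then $p_\alpha(\Lambda)>p_\alpha(0)$ for every nonzero diagonal $\Lambda$ with entries in $[0,\infty]$. The columns of $\hat\Theta$ need not be orthonormal.*

## 5 Discussion

The coverage advantage of representation-aware transport does not require an almost invariant or almost exact representation. The shift may be as variable inside the subspace as outside it. When $m\le d/2$, the working subspace need only match the average accuracy of a random guess in each direction.

Section 4 retains the isotropic design and local shifts of WSL. Section 3 allows general designs, but it concerns least squares with the Euclidean cost, whereas the fixed-dimensional limit theorem of WSL covers other smooth losses and norms. Sharp coverage thresholds for anisotropic designs and for nonvanishing shifts remain open. Our comparisons are made at equal nominal coverage of the current parameter. As WSL point out, better future coverage can come with a wider region in the orthogonal directions.

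# Supplementary Material

## A Proofs of Statements

### A.1 Proof of Proposition 3.1

Simultaneous diagonalization writes $T_n(v)$ as a nonnegative combination of terms $(b^2+v\mu)^{-1}$ with $\mu\ge0$. Hence
$$T_n\text{ is convex and nonincreasing, and }vT_n(v)\text{ is nondecreasing.}\tag{A.1}$$
The function $F(\delta)=T_n(s^2-b^2\delta)/n-\delta$ is convex on $[0,s^2/b^2]$. It satisfies $F(0)\ge0$ and $F(s^2/b^2)=-s_0^2/b^2<0$. It therefore has a unique zero $\delta_0$, and $F(\delta)\le0$ exactly when $\delta\ge\delta_0$. Since $\delta_0\le T_n(0)/n=(s^2-s_0^2)/b^2$, the number $v=s^2-b^2\delta_0$ lies in $[s_0^2,s^2]$. It remains to prove that $R_n(\beta)=\delta_0$.

Let $(X,Y)\sim\mathbb P_n$, and put
$$e=Y-\beta^\top X,\qquad\xi=(b^2\hat\Sigma+v\Psi)^{-1}\hat h,\qquad f=e-b^2\xi^\top X.$$
Using $\mathbb E[Xe]=\hat h$ and $\xi^\top\hat h=\delta_0$, we obtain
$$\mathbb E[Xf]=v\Psi\xi,\qquad\mathbb E[ef]=v,\qquad\mathbb E[f^2]=v(1-b^2\|\xi\|_\Psi^2).\tag{A.2}$$
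In particular, $f$ is not almost surely zero.

*Lower bound.* By (2.1), a feasible perturbation of finite cost can be written as $\Delta=\Psi^{1/2}\zeta$, with cost $\mathbb E\|\zeta\|^2$. Its residual is $e'=e-\beta^\top\Psi^{1/2}\zeta$. If $e'=0$ almost surely, the cost is at least $s^2/b^2>\delta_0$.

Otherwise, set $w=e'/\|e'\|_{L^2}$ and decompose $\zeta=-xw+\zeta_\perp$, where $x\in\mathbb R^d$ and $\mathbb E[\zeta_\perp w]=0$. Feasibility gives $\mathbb E[Xw]=\Psi^{1/2}x$. Taking components orthogonal to $w$ in the definition of $e'$ gives $\beta^\top\Psi^{1/2}\zeta_\perp=e-\mathbb E[ew]w$. Thus
$$\mathbb E\|\zeta\|^2\ge\|x\|^2+\frac{s^2-(\mathbb E[ew])^2}{b^2}.\tag{A.3}$$
Also $\mathbb E[ew]=\mathbb E[fw]+b^2\xi^\top\Psi^{1/2}x$. By Cauchy–Schwarz and (A.2),
$$(\mathbb E[ew])^2\le\Big(\frac{\mathbb E[f^2]}v+b^2\|\xi\|_\Psi^2\Big)(v+b^2\|x\|^2)=v+b^2\|x\|^2.$$
The cost is therefore at least $(s^2-v)/b^2=\delta_0$.

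*Upper bound.* Take
$$w=\frac f{\|f\|_{L^2}},\qquad x=\frac{v\Psi^{1/2}\xi}{\|f\|_{L^2}},\qquad\zeta=-xw+\frac{\Psi^{1/2}\beta}{b^2}\,(e-\mathbb E[ew]w).$$
The new residual is a multiple of $w$, and $\mathbb E[(X+\Psi^{1/2}\zeta)w]=0$ by (A.2). So the perturbation is feasible. Equality holds in (A.3), and (A.2) gives $(\mathbb E[ew])^2-b^2\|x\|^2=v$. Hence $\mathbb E\|\zeta\|^2=\delta_0$. ∎

### A.2 Proof of Theorem 3.1

Let $U$ be the $n\times d$ matrix with rows $n^{-1/2}x_i^\top\hat\Sigma^{-1/2}$. Its columns are orthonormal, and its squared row norms are at most $\omega_n$. Put $\nu=\hat\Sigma^{1/2}u$ and $W_v=\hat\Sigma^{1/2}(b^2\hat\Sigma+v\Psi)^{-1}\hat\Sigma^{1/2}$. Then
$$T_n(v)=\|U^\top\epsilon-\nu\|_{W_v}^2,\qquad T(v)\overset d=\|Z-\nu\|_{W_v}^2,$$
and
$$ns_0^2=\|\epsilon\|^2-\|U^\top\epsilon\|^2,\qquad ns^2=\|\epsilon-U\nu\|^2=ns_0^2+\|U^\top\epsilon-\nu\|^2.$$

*Part 1.* We have $\|\epsilon\|^2=n+O_p(\sqrt n)$ and $\mathbb E\|U^\top\epsilon\|^2=d$. Hence both $s_0^2$ and $s^2$ are $1+O_p(n^{-1/2}+d/n)$, uniformly over $\mathcal U_n$. The claim follows from Proposition 3.1 and (A.1).

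*Part 2.* Since $d=o(n^{2/3})$, we can choose $\rho_n>0$ with $n^{-1/2}+d/n=o(\rho_n)$ and $\rho_n=o(d^{-1/2})$. By Part 1, with probability tending to one, $nR_n(\beta)$ lies between $(1-\rho_n)T_n(1)$ and $(1+\rho_n)T_n(1)$. Apply Lemma B.3 to both bounds.

*Part 3.* Here $nR_n(\beta_*)=V/(1+v)$, where $V=\|U^\top\epsilon\|^2\sim\chi_d^2$ and $v=s^2-R_n(\beta_*)$ tends to one in probability. Thus $R_n(\beta_*)=\{1+o_p(1)\}d/(2n)$. Since $s^2-1=O_p(n^{-1/2})=o_p(d/n)$,
$$2nR_n(\beta_*)=V\Big(1+\frac{1-v}{1+v}\Big)=V+\{1+o_p(1)\}\frac{d^2}{4n}.$$
The coverage event is $2nR_n(\beta_*)\le q_d$. Subtract $d$, divide by $\sqrt{2d}$, and apply the central limit theorem.

*Part 4.* Both probabilities vanish for $t<0$. Suppose next that $0\le b^2t\le n/2$. Then $v_t\ge1/2$ and
$$(s^2-b^2t/n)-v_t=\frac{\|\epsilon\|^2-n-2\epsilon^\top U\nu}{n}.$$
The right side does not depend on $t$, and its second moment is $O(1/n)$ uniformly in $u$. Because $d=o(n)$, we can choose $\rho_n>0$ with $n^{-1/2}=o(\rho_n)$ and $\rho_n=o(d^{-1/2})$. With probability tending to one uniformly in $u$, the number $s^2-b^2t/n$ is positive and, by (A.1), $T_n(s^2-b^2t/n)$ lies between $(1\mp\rho_n)T_n(v_t)$. Proposition 3.1 with $\delta=t/n$ and Lemma B.3 prove the claim in this range.

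Finally, suppose that $b^2t>n/2$. We have $nR_n(\beta)\le T_n(0)$ whenever $s_0^2>0$, and $T(v_t)\le T(0)$. Both upper bounds have mean $(d+\|\nu\|^2)/b^2$. By Markov's inequality, each exceeds $t$ with probability at most $2(1+L)d/n\to0$. ∎

### A.3 Proof of Proposition 4.1

We have $\hat\Sigma\to I_d$ in probability, so we may work on the event that $\hat\Sigma$ is invertible. The vector $\sqrt n(\hat\beta-\beta_*)$ is independent of the random effects and converges in law to $N(0,I_d)$. Consequently $D_n=\sqrt n(\beta_e-\hat\beta)$ converges in law to $D$.

The map $W(b)=b^2(\Psi+b^2I_d)^{-1}$ has operator norm at most one. It extends continuously to $b=0$ as the projection onto $\ker\Psi$. The matrix $W(b_0)$ is nonzero, because $b_0=0$ implies $0\ne\Theta\kappa\in\ker\Psi$.

For the three regions, let $b_n$ be the $\Psi$-seminorm of $\beta_*$, $\hat\beta$ and $\beta_e$, respectively. In each case $b_n\to b_0$ in probability. Each of these vectors is the sum of a nondegenerate Gaussian vector on $\operatorname{col}(\Theta)^\perp$ and an independent vector. Since $\phi<\pi/2$, the space $\ker\Psi\subseteq\operatorname{col}(\hat\Theta)$ meets $\operatorname{col}(\Theta)^\perp$ only at zero. Therefore $b_n>0$ almost surely.

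After multiplication by $b_n^2$, each coverage event takes the form $\|D_n\|_{W_n}^2\le q(W_n')$. For $\mathcal C$, both matrices equal $W(b_n)$. For the other two regions,
$$W_n=b_n^2\hat\Sigma(v_n\Psi+b_n^2\hat\Sigma)^{-1}\hat\Sigma,\qquad W_n'=b_n^2\hat\Sigma^{1/2}(\Psi+b_n^2\hat\Sigma)^{-1}\hat\Sigma^{1/2}.$$
Here $v_n=1$ for $\hat{\mathcal C}$. For $\Omega$, Proposition 3.1 at $\beta_e$ gives $v_n\in[s_0^2,s^2]$, and both endpoints tend to one in probability.

In the positive semidefinite order, both matrices being inverted lie between $\{1\mp o_p(1)\}(\Psi+b_n^2I_d)$. Hence $W_n$ and $W_n'$ converge in probability to $W(b_0)$. The map $q$ is continuous at nonzero positive semidefinite matrices, and $\|D\|^2_{W(b_0)}$ has no atoms. Slutsky's lemma completes the proof. ∎

### A.4 Proof of Theorem 4.1

For $a>0$, define
$$W_a=aQ+Q_\perp,\qquad t_a=q(W_a),\qquad\pi(a)=\mathbb P\{\|D\|^2_{W_a}\le t_a\}.$$
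Dividing $W_a$ by $a$ shows that $\pi$ extends continuously to $\pi(\infty)=\mathbb P(\|QD\|^2\le q_m)$. The function $\pi$ does not depend on $\kappa$. Since $\Psi=Q/(1+\lambda)+Q_\perp$, Proposition 4.1 gives
$$p_\alpha(\lambda)=\pi(a_\lambda),\qquad a_\lambda=1+\frac{\lambda}{1+\|\Theta\kappa\|^2+\lambda\|Q_\perp\Theta\kappa\|^2}.\tag{A.4}$$
The map $\lambda\mapsto a_\lambda$ is strictly increasing, with $a_\infty$ understood as a limit.

For a symmetric matrix $N$, let $\langle\cdot\rangle_N$ denote expectation under the Bingham law on the unit sphere, whose density is proportional to $\exp(\theta^\top N\theta/2)$. Adding a multiple of $I_d$ to $N$ does not change this law. Put
$$B=\|Q\theta\|^2,\qquad h_0(\eta)=\langle B\rangle_{\eta Q},\qquad A=W_a^{-1/2}.$$
The function $h_0$ is strictly increasing on $\mathbb R$, since its derivative is half the variance of $B$. By Lemma B.1,
$$\operatorname{sign}\pi'(a)=\operatorname{sign}\Big\{h_0(\eta_a)-\langle B\rangle_{(\eta_a/c_\parallel)Q+\gamma_aAP_\perp A}\Big\},\tag{A.5}$$
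where
$$\eta_a=t_a(1-1/a),\qquad\gamma_a=t_a(1/c_\parallel-1/c_\perp).$$

*The case $\tau=\sigma$.* Here $\gamma_a=0$ and $c_\parallel>1$. For $a>1$, the expression in braces is $h_0(\eta_a)-h_0(\eta_a/c_\parallel)>0$. By (A.4), statements (b) and (c) follow.

*Sufficiency of (a).* Assume (a) and let $a>1$. Then $\gamma_a>0$. Since $\sin^2\phi\le(d-\ell)/d$ and $m+r/a<d$,
$$(m+r/a)\sin^2\phi<d-\ell=\max(m,r).$$
Lemma B.2 now gives
$$\langle B\rangle_{(\eta_a/c_\parallel)Q+\gamma_aAP_\perp A}<h_0(\eta_a/c_\parallel)\le h_0(\eta_a).$$
Hence $\pi$ is strictly increasing on $[1,\infty]$, and (A.4) yields (b). Clearly (b) implies (c).

*Necessity of (a).* We evaluate (A.5) at $a=1$, where $\eta_1=0$, $A=I_d$ and $h_0(0)=m/d$. Let $w=\langle\|P_\perp\theta\|^2\rangle_{\gamma_1P_\perp}$. This mean is strictly increasing in the tilt and equals $r/d$ at zero tilt. So $w-r/d$ has the sign of $\gamma_1$, which is the sign of $\sigma-\tau$.

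The Bingham law with matrix $\gamma_1P_\perp$ is invariant under orthogonal transformations of $\operatorname{col}(\Theta)$ and of its complement. Therefore
$$\langle\theta\theta^\top\rangle_{\gamma_1P_\perp}=\frac{1-w}mP+\frac wrP_\perp.$$
Let $S=\operatorname{tr}(QP_\perp)$, which is the sum of the squared sines of the principal angles. Then
$$\frac md-\langle B\rangle_{\gamma_1P_\perp}=\frac md-\frac{(1-w)(m-S)}m-\frac{wS}r=\Big(w-\frac rd\Big)\Big(1-\frac{dS}{mr}\Big).$$
It follows that
$$\operatorname{sign}\pi'(1)=\operatorname{sign}\{(\sigma-\tau)(mr/d-S)\}.\tag{A.6}$$

Suppose that $\tau\ne\sigma$ and (a) fails. There are two cases.

- If $\tau>\sigma$, choose a working subspace with $\phi\le\bar\phi$ and $0<S<mr/d$.
- If $\tau<\sigma$ and $\cos^2\bar\phi<\ell/d$, choose a working subspace with $\ell$ principal angles equal to $\bar\phi$. It is obtained by rotating $\ell$ orthonormal vectors of $\operatorname{col}(\Theta)$ toward $\ell$ orthonormal vectors of its complement. Then $S=\ell\sin^2\bar\phi>\ell(d-\ell)/d=mr/d$.

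In both cases $\pi'(1)<0$ by (A.6). So there is $\bar a>1$ with $\pi(a)<\pi(1)$ for all $a\in(1,\bar a]$. Since $Q\ne P$, we can choose $\kappa$ with $\|Q_\perp\Theta\kappa\|^2\ge1/(\bar a-1)$. By (A.4), $a_\lambda\in(1,\bar a]$ for every $\lambda\in(0,\infty]$. Hence $p_\alpha(\lambda)<p_\alpha(0)$ for all such $\lambda$, and (c) fails. ∎

### A.5 Proof of Theorem 4.2

*Part 1.* Since $Q=P$, we have $AP_\perp A=I_d-Q$. The second mean in (A.5) is then $h_0(\eta_a/c_\parallel-\gamma_a)$. Thus $\pi'(a)$ has the sign of
$$\frac{\eta_a-\eta_a/c_\parallel+\gamma_a}{t_a}=\Big(1-\frac1{c_\perp}\Big)-\frac1a\Big(1-\frac1{c_\parallel}\Big).$$
This is the sign of $a-a_*$, where
$$a_*=\frac{1-1/c_\parallel}{1-1/c_\perp}=1+\frac{\tau^2-\sigma^2}{\sigma^2(1+2\tau^2)}.$$
By (A.4), $a_\lambda=1+\lambda/(1+\|\kappa\|^2)$, and the claim follows.

*Part 2.* We have $p_\alpha(\infty)-p_\alpha(0)=\mathbb E\,g(c_\parallel\chi_m^2)$, where
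$$g(x)=\mathbf 1\{x\le q_m\}-\mathbb P(c_\perp\chi_r^2\le q_d-x).$$
The function $g$ is positive on $(0,q_m)$, negative on $(q_m,q_d)$ and zero beyond $q_d$. The expectation is a positive multiple of $I(1/c_\parallel)$, where
$$I(k)=\int_0^{q_d}g(x)\,x^{m/2-1}e^{k(q_m-x)/2}\,dx.$$
The sign pattern of $g$ gives $I'(k)>0$. Part 1 with $\tau=\sigma$ gives $I(1/c_\perp)>0$. By Fubini's theorem,
$$I(0)=\frac2m\Big\{q_m^{m/2}-\mathbb E\big[(q_d-c_\perp\chi_r^2)_+^{m/2}\big]\Big\}.$$
If (4.1) holds, then $I(k)>0$ for all $k>0$, so $C_*=\infty$. Otherwise $I$ has a unique zero $k_*\in(0,1/c_\perp)$, and the claim holds with $C_*=(1/k_*-1)/2>\sigma^2$. ∎

### A.6 Proof of Theorem 4.3

We use the following case of the Neyman–Pearson lemma.

> **(NP)** Let $c>1$. Among Borel sets with a given $N(0,I)$ probability in $(0,1)$, the centered ball has the smallest $N(0,cI)$ probability. It is the unique minimizer up to null sets.

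First suppose that $b_0=0$. Then $W$ projects onto a nonzero subspace of $\operatorname{col}(\Theta)$, and
$$p_\alpha(\Lambda)=\mathbb P\{c_\parallel\|Z\|_W^2\le q(W)\}\ge\mathbb P(c_\parallel\|Z\|^2\le q_d)\ge p_\alpha(0).$$
The first inequality is an equality if $c_\parallel=1$, and is strict by (NP) if $c_\parallel>1$. The second is strict if $c_\perp>c_\parallel$. Since $c_\perp>1$, at least one of them is strict.

Now suppose that $b_0>0$. Rescale $W$ to $(1+b_0^2)(\Psi+b_0^2I_d)^{-1}$. This matrix is the identity on $\operatorname{col}(\Theta)^\perp$. Its eigenvalues $w_1,\dots,w_m$ on $\operatorname{col}(\Theta)$ are at least one and are not all equal to one. In particular $q(W)>q_d$. Put $V_0=\sum_{i\le m}Z_i^2$ and $V_1=\sum_{i\le m}w_iZ_i^2$, and define
$$g(y)=\mathbb P\{c_\parallel V_1\le q(W)-y\}-\mathbb P\{c_\parallel V_0\le q_d-y\}.$$
Then $p_\alpha(\Lambda)-p_\alpha(0)=\mathbb E\,g(c_\perp\chi_r^2)$.

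We claim that $g(y)\ge0$ implies $g(y')\ge0$ for all $y'>y$. Write
$$x=\frac{q_d-y}{c_\parallel},\qquad x'=\frac{q(W)-y}{c_\parallel}>x,\qquad\delta=\frac{y'-y}{c_\parallel}.$$
The claim is immediate if $\delta\ge x$. Otherwise let $\rho=1-\delta/x\in(0,1)$. By hypothesis, $\mathbb P(V_1\le x')\ge\mathbb P(V_0\le x)$. Applying (NP) in $\mathbb R^m$ with $c=1/\rho$ gives $\mathbb P(V_1\le\rho x')\ge\mathbb P(V_0\le\rho x)$. Since $\rho x=x-\delta$ and $\rho x'\le x'-\delta$, the claim follows.

Thus there is $y_0\in[0,q_d]$ such that $g\le0$ on $[0,y_0)$ and $g\ge0$ on $(y_0,\infty)$. Also $g>0$ on $(q_d,q(W))$. Let $\mathcal L$ be the ratio of the density of $c_\perp\chi_r^2$ to that of $c_\parallel\chi_r^2$. It is a positive, nondecreasing exponential function. Therefore
$$\mathbb E\,g(c_\perp\chi_r^2)=\mathbb E\,(g\mathcal L)(c_\parallel\chi_r^2)\ge\mathcal L(y_0)\,\mathbb E\,g(c_\parallel\chi_r^2),$$
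with strict inequality if $c_\perp>c_\parallel$. The last expectation equals
$$\mathbb P\{c_\parallel\|Z\|_W^2\le q(W)\}-\mathbb P(c_\parallel\|Z\|^2\le q_d).$$
It is zero if $c_\parallel=1$, and positive by (NP) if $c_\parallel>1$. Again $c_\perp>1$ ensures a strict inequality. ∎

## B Auxiliary Results

Sections B.1 and B.2 use the notation of Section A.4.

### B.1 The Derivative of the Coverage Probability

**Lemma B.1.** *The function $\pi$ is continuously differentiable on $(0,\infty)$ and satisfies (A.5).*

*Proof.* Let $f_C$ be the $N(0,C)$ density, where $C\succ0$. Set $g(y)=f_C(\sqrt t\,Ay)$. A change of variables gives
$$F_C(a,t):=\int_{\|x\|^2_{W_a}\le t}f_C(x)\,dx=t^{d/2}a^{-m/2}\int_{\|y\|\le1}g(y)\,dy.$$
Differentiate under the integral and apply the divergence theorem:
$$2t\,\partial_tF_C=t^{d/2}a^{-m/2}\int_{\|y\|\le1}\operatorname{div}(g\,y)\,dy=t^{d/2}a^{-m/2}\int_{\|\theta\|=1}g\,d\theta,$$
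$$-2a\,\partial_aF_C=t^{d/2}a^{-m/2}\int_{\|y\|\le1}\operatorname{div}(g\,Qy)\,dy=t^{d/2}a^{-m/2}\int_{\|\theta\|=1}Bg\,d\theta.$$
Thus $\partial_tF_C>0$ and
$$\partial_aF_C=-\frac ta\,\langle B\rangle_{-tAC^{-1}A}\;\partial_tF_C.$$

For $C=I_d$, we have $-t_aA^2=-t_aI_d+\eta_aQ$. Implicit differentiation of $F_{I_d}(a,t_a)=1-\alpha$ gives $dt_a/da=(t_a/a)h_0(\eta_a)$.

For $C=c_\parallel P+c_\perp P_\perp$, we have
$$-t_aAC^{-1}A=-(t_a/c_\parallel)I_d+(\eta_a/c_\parallel)Q+\gamma_aAP_\perp A.$$
Since $\pi(a)=F_C(a,t_a)$, the chain rule shows that $\pi'(a)$ equals $(t_a/a)\,\partial_tF_C(a,t_a)$ times the expression in braces in (A.5). ∎

### B.2 A Comparison Inequality for Bingham Distributions

**Lemma B.2.** *Let $a\ge1$ and $\gamma>0$, and suppose that $(m+r/a)\sin^2\phi<\max(m,r)$. Then*
$$\langle B\rangle_{\eta Q+\gamma AP_\perp A}<\langle B\rangle_{\eta Q}\qquad\text{for every }\eta\ge0.$$

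*Proof.* Put $N=\eta Q+\gamma AP_\perp A$ and
$$J(\eta)=\big\langle m-dB+\eta B(1-B)\big\rangle_N.$$
The first three steps show that $J(\eta)>0$, and that $J(\eta)=0$ if $\gamma$ is replaced by zero.

*Step 1: a Laplace transform.* Fix $\eta\ge0$. For $t>0$, define
$$\mathcal J(t)=t^{d/2}\int_{\|\theta\|=1}\{m-dB+\eta tB(1-B)\}\,e^{t\theta^\top N\theta/2}\,d\theta.$$
Then $\mathcal J(1)$ is a positive multiple of $J(\eta)$. For $z>\max\{\lambda_{\max}(N),\gamma\}$, put
$$G=(zI_d-N)^{-1},\qquad\mathcal X=\operatorname{tr}(QG),\qquad\mathcal Y=\operatorname{tr}(Q_\perp G).$$
Use polar coordinates $x=\sqrt t\,\theta$, followed by the Gaussian fourth-moment formula:
$$
\begin{aligned}
\int_0^\infty e^{-zt/2}\mathcal J(t)\,dt
&=2\int_{\mathbb R^d}\big\{m\|Q_\perp x\|^2-r\|Qx\|^2+\eta\|Qx\|^2\|Q_\perp x\|^2\big\}e^{-x^\top G^{-1}x/2}\,dx\\
&=K_d\,\det(zI_d-N)^{-1/2}\big\{m\mathcal Y-r\mathcal X+\eta\mathcal X\mathcal Y+2\eta\operatorname{tr}(QGQ_\perp G)\big\}.
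\end{aligned}\tag{B.1}
$$
Here $K_d>0$ depends only on $d$.

*Step 2: reduction to principal planes.* Let $s_j$ and $c_j$, for $j\le\ell$, be the sines and cosines of the $\ell$ largest principal angles. By the canonical form for two subspaces (Halmos 1969), $\mathbb R^d$ is an orthogonal sum of the following spaces, each invariant under $P$ and $Q$:

- $\ell$ planes, in which, in suitable orthonormal coordinates, $Q=\operatorname{diag}(1,0)$ and $P_\perp=(s_j,c_j)^\top(s_j,c_j)$;
- a space of dimension $m-\ell$, on which $Q=I$ and $P_\perp=0$;
- a space of dimension $k=r-\ell$, on which $Q=0$ and $P_\perp=I$.

On the last two spaces, $zI_d-N$ is multiplication by $z-\eta$ and $z-\gamma$, respectively. On the $j$th plane it is
$$\begin{pmatrix}z-\eta-\gamma s_j^2/a&-\gamma s_jc_j/\sqrt a\\-\gamma s_jc_j/\sqrt a&z-\gamma c_j^2\end{pmatrix},$$
with determinant
$$\Delta_j=z(z-\eta)-\gamma zs_j^2/a-\gamma(z-\eta)c_j^2.$$
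Put $\mathcal A=\sum_jc_j^2/\Delta_j$ and $\mathcal S=\sum_js_j^2/\Delta_j$. Inverting the blocks and summing gives
$$(z-\eta)\mathcal X=m+\frac{\gamma z\mathcal S}a,\qquad z\mathcal Y=r+\gamma(z-\eta)\mathcal A+\frac{\gamma k}{z-\gamma},\tag{B.2}$$
and
$$\operatorname{tr}(QGQ_\perp G)=\frac{\gamma^2}a\sum_j\frac{s_j^2c_j^2}{\Delta_j^2}.\tag{B.3}$$

Write $\eta\mathcal X\mathcal Y=\mathcal X\cdot z\mathcal Y-\mathcal Y\cdot(z-\eta)\mathcal X$ and use (B.2) twice:
$$
\begin{aligned}
\frac{m\mathcal Y-r\mathcal X+\eta\mathcal X\mathcal Y}\gamma
&=\mathcal A\,(z-\eta)\mathcal X+\frac{k\mathcal X}{z-\gamma}-\frac{\mathcal S}a\,z\mathcal Y\\
&=m\mathcal A-\frac{r\mathcal S}a+\frac{\gamma\eta\mathcal A\mathcal S}a+\frac{k(\mathcal X-\gamma\mathcal S/a)}{z-\gamma}.
\end{aligned}
$$
If $k>0$, then $\ell=m$, so
$$\mathcal X=\sum_j\frac{z-\gamma c_j^2}{\Delta_j}=(z-\gamma)(\mathcal A+\mathcal S)+\gamma\mathcal S.$$
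If $k=0$, the term containing $\mathcal X$ is absent. In both cases the terms that are linear in $\mathcal A$ and $\mathcal S$ with constant coefficients add up to $(m+k)\mathcal A-(r/a-k)\mathcal S$. Since $m+k=\max(m,r)$ and $c_j^2=1-s_j^2$, we obtain
$$\frac{m\mathcal Y-r\mathcal X+\eta\mathcal X\mathcal Y}\gamma=\sum_{j=1}^\ell\frac{\max(m,r)-(m+r/a)s_j^2}{\Delta_j}+\frac{\gamma\eta\mathcal A\mathcal S}a+\frac{\gamma k(1-1/a)\mathcal S}{z-\gamma}.\tag{B.4}$$

*Step 3: positivity.* By hypothesis, every numerator in the first sum of (B.4) is strictly positive. All other coefficients in (B.3) and (B.4) are nonnegative. Each $\Delta_j$ is the characteristic polynomial of a real symmetric block, so it factors as $(z-\mu)(z-\mu')$ with real roots. Likewise, $\det(zI_d-N)$ is a product of real linear factors.

Consequently, (B.1) is a nonempty finite sum, with positive coefficients, of products $\prod_i(z-\mu_i)^{-\nu_i}$ with $\mu_i\in\mathbb R$ and $\nu_i>0$. Each factor satisfies
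$$(z-\mu)^{-\nu}=\int_0^\infty e^{-zt/2}\,\frac{t^{\nu-1}e^{\mu t/2}}{2^\nu\Gamma(\nu)}\,dt.$$
A product of such factors is the transform of the convolution of these kernels, which is continuous and strictly positive on $(0,\infty)$. By uniqueness of Laplace transforms, $\mathcal J(t)>0$ for all $t>0$. In particular, $J(\eta)>0$.

If $\gamma$ is replaced by zero, then $\mathcal X=m/(z-\eta)$, $\mathcal Y=r/z$ and $QGQ_\perp=0$. The right side of (B.1) then vanishes identically, so $J(\eta)=0$.

*Step 4: Riccati comparison.* Let $h(\eta)=\langle B\rangle_{\eta Q+\gamma AP_\perp A}$. This function is smooth, and $2h'=\langle B^2\rangle_N-h^2$. The same identity holds for $h_0$ with $\gamma=0$. The preceding steps therefore show that, for $\eta\ge0$,
$$2\eta h'<m-dh+\eta h(1-h),\qquad2\eta h_0'=m-dh_0+\eta h_0(1-h_0).\tag{B.5}$$
At $\eta=0$, this gives $h(0)<m/d=h_0(0)$. Suppose that $h$ and $h_0$ first meet at some $\eta_1>0$. Then $h'(\eta_1)\ge h_0'(\eta_1)$. But (B.5) at $\eta_1$ gives $h'(\eta_1)<h_0'(\eta_1)$, a contradiction. Hence $h<h_0$ on $[0,\infty)$. ∎

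### B.3 Gaussian Approximation of Quadratic Forms

We use two published results. Let
$$M(x)=\sum_{1\le|I|\le2}c_I\prod_{i\in I}x_i,\qquad\sum_Ic_I^2=1,$$
be a multilinear polynomial. Let $\iota=\max_i\sum_{I\ni i}c_I^2$ be its maximal influence, and let $\xi$ be a standard Gaussian vector.

- **Invariance** (Mossel, O'Donnell and Oleszkiewicz 2010, Theorem 2.1). If the $\epsilon_i$ are independent, with mean zero, variance one and $\mathbb E|\epsilon_i|^3\le K$, then
$$\sup_t|\mathbb P\{M(\epsilon)\le t\}-\mathbb P\{M(\xi)\le t\}|\le C_K\,\iota^{1/16}.$$
- **Anti-concentration** (Carbery and Wright 2001). There is an absolute constant $C$ such that $\sup_t\mathbb P\{|M(\xi)-t|\le x\}\le C\sqrt x$ for all $x>0$.

**Lemma B.3.** *Let $\epsilon$ satisfy Assumption 3.1. Let $U\in\mathbb R^{n\times d}$ have orthonormal columns and squared row norms at most $\omega_n\to0$. If $|\rho_n|=o(d^{-1/2})$, then*
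$$\mathbb P\{(1+\rho_n)\|U^\top\epsilon-\nu\|_W^2\le t\}-\mathbb P\{\|Z-\nu\|_W^2\le t\}\to0,$$
*uniformly over $t\in\mathbb R$, nonzero $W\succeq0$, and $\|\nu\|^2\le Ld$.*

*Proof.* First take $\rho_n=0$. Rescale $W$ so that $2\|W\|_F^2+4\|W\nu\|^2=1$. Let $u_i^\top$ be the rows of $U$, and put $a_{ij}=u_i^\top Wu_j$. Up to a constant that does not depend on the law of $\epsilon$, the quadratic form equals
$$\sum_ia_{ii}(\epsilon_i^2-1)+M(\epsilon),\qquad M(\epsilon)=2\sum_{i<j}a_{ij}\epsilon_i\epsilon_j-2\sum_i(u_i^\top W\nu)\epsilon_i.$$
We have
$$\sum_ia_{ii}^2\le\omega_n\sum_i\|Wu_i\|^2=\omega_n\|W\|_F^2\le\omega_n/2.$$
So the diagonal sum has variance $O(\omega_n)$, both for $\epsilon$ and for $\xi$. The squared coefficients of $M$ sum to $1-2\sum_ia_{ii}^2\ge1-\omega_n$. Its $i$th influence is at most
$$4\|Wu_i\|^2+4(u_i^\top W\nu)^2\le2\omega_n.$$
After normalizing $M$, invariance shows that the Kolmogorov distance between $M(\epsilon)$ and $M(\xi)$ tends to zero uniformly. Chebyshev's inequality and anti-concentration show that adding the diagonal sums changes the distribution functions by $o(1)$, again uniformly. Since $U^\top\xi\sim N(0,I_d)$, this proves the case $\rho_n=0$.

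For general $\rho_n$, let $x=\sqrt{1+\rho_n}$. The Kullback–Leibler divergence of the law of $x(Z-\nu)$ from that of $Z-\nu$ is
$$\tfrac12\big\{d(x^2-1-\log x^2)+(x-1)^2\|\nu\|^2\big\}=O(d\rho_n^2)\to0.$$
By Pinsker's inequality, multiplying the Gaussian quadratic form by $1+\rho_n$ changes its distribution function by $o(1)$ uniformly. Combining this with the case $\rho_n=0$ proves the lemma. ∎
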